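# The Price of Personalization in Public-Private Data Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

In public-private data summarization, one shared summary must give every user in a set $U$ utility at least $Q$, measured by her own integer-valued monotone submodular function. The greedy algorithm and its distributed version FASTCOVER approximate the smallest such summary within a factor of about $\ln(Q|U|)$. They do not control how many of its items a user needs, although a user served alone can be given a list within a factor $1+\ln Q$ of her shortest one. We ask whether the two guarantees can hold together. Each user has a budget, and the benchmark is the smallest summary from which every user can reach $Q$ within her budget.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, they cannot hold together in polynomial time. For $|U|\le Q^\lambda$ with $\lambda$ fixed, we determine the whole trade-off between the two factors, up to lower-order terms. In particular, lists of greedy length cost a factor $\frac{e}{e-1}\ln(Q|U|)$ in the summary, and the constant $\frac{e}{e-1}$ is optimal in the worst case. The lower bound holds for explicit coverage functions. It is matched by a deterministic sequential algorithm.

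## 1 Introduction

A summary built for many users has two sizes. The service stores the whole summary, while each user sees only a list drawn from it. Mirzasoleiman, Zadimoghaddam and Karbasi [1] introduced public-private summarization to produce a small summary from which such lists can be built. Their algorithm FASTCOVER covers the sum of the users' truncated utilities. It approximates the smallest summary within a factor $\ln(Q|U|)/(1-\epsilon)$.

That guarantee concerns the first size only. Running greedy separately for each user gives short lists, with factor $1+\ln Q$ [2], but their union can be far too large. Each factor is essentially optimal on its own [3, 4]. The natural improvement of [1] would be to obtain both at once.

In this paper, we determine how far such an improvement can go. Write the summary factor as $a\ln Q$ and the list factor as $b\ln Q$, and suppose that $|U|\le Q^\lambda$. The known hardness results give $a\ge1+\lambda$ and $b\ge1$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that for $1\le b\le1+\lambda$ and $Q\to\infty$, the boundary of what polynomial time can achieve is

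$$a=1+\lambda+\mu\ln\frac ab,\qquad\text{where }\ \mu\Big(1+\ln\frac b\mu\Big)=1,\quad 0<\mu\le1,\quad a\ge b.$$

The lower bound uses a two-level version of Feige's partition systems. It applies to any polynomial-time algorithm, whatever its number of machines or rounds. The upper bound comes from an algorithm, LEVELCOVER, whose potential is a Poisson tail probability.

## 2 Problem Statement: Personalized Summaries

Let $V$ be a set of $n$ items and $Q\ge2$ an integer. Each user $u\in U$ has a non-negative, integer-valued, monotone submodular function $f_u$ on $V$, given by a value oracle. As in [1], some items may be private, and $f_u$ ignores the private items of other users. The *residual* of a set $A$ is
$$\rho_u(A)=\max\{0,\;Q-f_u(A)\}.$$

Each user also has an integer budget $k_u\ge1$. A set $O$ is a *personalized summary* if every user has a list $O_u\subseteq O$ with $|O_u|\le k_u$ and $\rho_u(O_u)=0$. We assume that one exists, and write $\ell\ge1$ for the smallest size. When all budgets equal $n$, this is the optimum of [1].

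An *$(\alpha,\beta)$-solution* is a set $S$ together with lists $S_u\subseteq S$ such that
$$|S|\le\lceil\alpha\ell\rceil,\qquad |S_u|\le\lceil\beta k_u\rceil,\qquad \rho_u(S_u)=0\quad\forall u\in U.$$

**Related Work:** The guarantees of greedy [2] and FASTCOVER [1] bound $\alpha$ and place no separate constraint on the lists. Set cover hardness [3, 4, 5] rules out $\alpha=(1-\epsilon)\ln(Q|U|)$ and, separately, $\beta=(1-\epsilon)\ln Q$. It leaves open whether the two optimal factors are compatible.

The closest model is two-stage submodular maximization [6, 7, 8]. There the summary size and the list size are fixed, and the *average* utility is approximated within a constant. Here *every* user must reach her target, and the trade-off is driven by rare unlucky users. We know of no earlier tight bounds for this problem.

Two ingredients are borrowed. The outer layer of our reduction follows Feige [3] and Moshkovitz [5], and starts from the theorem of Dinur and Steurer [4]. The use of a tail probability as a potential goes back to Berlekamp's volume bound [9] and Freund's boost-by-majority [10].

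## 3 The Trade-off Curve

Fix $\lambda>0$ and $b\ge1$. The function $x(1+\ln(b/x))$ increases strictly on $(0,b]$, so it equals $1$ at a unique $\mu\in(0,1]$. Put
$$I(x,y)=x-y-y\ln(x/y).$$
Then $I(x,\mu)=x-1-\mu\ln(x/b)$, which increases for $x\ge\mu$. Define

$$a^*(\lambda,b)=\begin{cases}\text{the root }a>b\text{ of }I(a,\mu)=\lambda&\text{if }b<1+\lambda,\\[2pt] 1+\lambda&\text{if }b\ge1+\lambda.\end{cases}$$

For example, when $\lambda=1$:

| $b$ | 1 | 1.1 | 1.5 | $\ge2$ |
|---|---|---|---|---|
| $a^*(1,b)$ | 3.15 | 2.56 | 2.17 | 2 |

Sections 4 and 5 show that $a^*$ is the threshold. We first discuss where FASTCOVER stands and what the two ends of the curve mean.

### 3.1 Ignoring the Lists

Split the users into $2Q$ equal groups. Each group has a favorite item, worth $Q$ to its members and nothing to others. There are also $Q$ generic items, each worth $1$ to everyone. Utilities are additive and capped at $Q$.

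A generic item has total value $|U|$, and a favorite has total value $|U|/2$. Greedy and FASTCOVER therefore return exactly the generic items. Each user then needs $Q$ items, although one would have sufficed.

### 3.2 Lists of Greedy Length

At $b=1$ we have $\mu=1$ and $1+\lambda=a^*-\ln a^*$. The ratio $a^*/(1+\lambda)$ is largest at $\lambda=e-2$, where $a^*=e$. Its value there is $e/(e-1)$.

### 3.3 A Summary of Greedy Size

For every $b<1+\lambda$ we have $a^*=1+\lambda+\mu\ln(a^*/b)>1+\lambda$. So keeping the summary factor of [1] forces the list factor all the way up to $\ln(Q|U|)$.

## 4 LEVELCOVER for Personalized Summaries

LEVELCOVER offers one item at a time, and each user takes it or skips it. It tracks the remaining time $t$, in units of $\ell$ offers. For each user it tracks the remaining list length $r$, in units of $k_u$ items.

For an integer $j\ge0$ let $E_j(x)=\sum_{i=0}^jx^i/i!$, and let $E_j=0$ for $j<0$. Extend $E_\nu$ to real $\nu$ by linear interpolation, and put $P_\nu(x)=e^{-x}E_\nu(x)$. For integer $\nu$, this is the probability that a Poisson variable of mean $x$ is at most $\nu$.

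For $r>0$ and $0\le\rho<e^r$, the *level* $\nu(\rho,r)$ is the unique $\nu\ge-1$ with $E_\nu(r)=\rho$. We use two potentials:

$$\Phi(\rho,r,t)=\begin{cases}0&\rho=0,\\ P_{\nu(\rho,r)}(t)&r>0,\ 0<\rho<e^r,\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \Psi(\rho,r,t)=\frac{\rho\,(e^{-r}+e^{-t})}4.$$

A user's potential $W_u$ starts as $\Phi$. It changes permanently to $\Psi$ once time is scarcer than room on her list.

> **Algorithm 1: LEVELCOVER**
>
> **Input:** $V$, $(f_u,k_u)_{u\in U}$, $Q$, $\alpha$, $\beta$, and $\ell$
>
> 1. Set $S\leftarrow\emptyset$ and $t\leftarrow\lceil\alpha\ell\rceil/\ell$.
> 2. For each $u$, set $k_u\leftarrow\min\{k_u,\ell\}$, $S_u\leftarrow\emptyset$, $r_u\leftarrow\lceil\beta k_u\rceil/k_u$ and $W_u\leftarrow\Phi$.
> 3. While $t>0$:
>    - (a) For each $u$ with $t<r_u$, set $W_u\leftarrow\Psi$.
>    - (b) Set $t\leftarrow t-1/\ell$.
>    - (c) Let $\mathrm{skip}_u=W_u(\rho_u(S_u),r_u,t)$ and $\mathrm{take}_u(x)=W_u(\rho_u(S_u\cup\{x\}),r_u-1/k_u,t)$.
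>    - (d) Choose $x\in V$ minimizing $\sum_u\min\{\mathrm{skip}_u,\mathrm{take}_u(x)\}$, and set $S\leftarrow S\cup\{x\}$.
>    - (e) For each $u$ with $\mathrm{take}_u(x)<\mathrm{skip}_u$, add $x$ to $S_u$ and decrease $r_u$ by $1/k_u$.
> 4. Return $S$ and the lists $S_u$.

Since $\ell$ is unknown, we try $1,2,\dots$ and stop at the first run that satisfies every user. Both potentials are non-increasing in $r$, so a user only takes items that lower her residual. In particular, her list never contains another user's private data.

**Theorem 4.1.** *Let $\alpha\ge\beta>0$, and suppose that some real $N\ge0$ satisfies*
$$E_N(\beta)\ge Q\qquad\text{and}\qquad P_N(\alpha)<\frac1{4|U|}.$$
*Then LEVELCOVER returns an $(\alpha,\beta)$-solution. Each run makes $O(n|U|\lceil\alpha\ell\rceil)$ oracle calls.*

**Corollary 4.2.** *An $(\alpha,\beta)$-solution can be found in deterministic polynomial time in each of the following cases.*

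1. *$\alpha=\frac e{e-1}\ln(11Q|U|)$ and $\beta=1+\ln Q$.*
2. *$\alpha=\beta=\ln(5Q|U|)$.*
3. *$\alpha=a\ln Q$ and $\beta=b'\ln Q$, where $\lambda>0$, $b'>b\ge1$ and $a>a^*(\lambda,b)$ are fixed, $|U|\le Q^\lambda$, and $Q$ is sufficiently large.*

**Proof sketch.** Imagine offering a uniformly random item of an optimal summary. While $t\ge r$, the worst case for a user is that $k_u-1$ items of her optimal list are just not worth taking. Because $E_\nu'=E_{\nu-1}$, the remaining item then lowers her level by at least one. Such an item arrives about once per unit of time, so $P_\nu(t)$ estimates her chance of failure. Once $t<r$, she can afford to take every offered item of her optimal list, and $\Psi$ plays the same role. The chosen item is at least as good as a random one, so the total potential stays below $1/4$. At $t=0$, this leaves no user unsatisfied. Full proofs are in Appendix A. ☐

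## 5 A Matching Lower Bound

**Theorem 5.1.** *Fix $\lambda>0$, $b\ge1$ and $0<a<a^*(\lambda,b)$. There are constants $b'>b$ and $k$ for which the following holds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds an $(a\ln Q,\,b'\ln Q)$-solution with probability at least $2/3$ on all instances with $|U|\le Q^\lambda$ and $Q$ sufficiently large. This holds even when all items are public, all budgets equal $k$, and each $f_u$ is an explicit coverage function on $Q$ points.*

**Corollary 5.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees either of the following, where $o(1)$ refers to $Q\to\infty$.*

1. *$\beta=(1+o(1))\ln Q$ and $\alpha=c\ln(Q|U|)$, for a constant $c<\frac e{e-1}$.*
2. *$\alpha=(1+o(1))\ln(Q|U|)$ and $\beta=c\ln(Q|U|)$, for a constant $c<1$.*

**Proof sketch.** A user's intended list partitions her $Q$ points into one large set, holding about a $1-\theta$ fraction, and $k-1$ small sets. Label cover prevents an algorithm from always selecting sets that fit together. Sets that do not fit together behave like independent random sets.

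A summary of size $a\ell\ln Q$ gives a typical user $a\ln Q$ large sets. Among $Q^\lambda$ users, however, someone receives only $\mu\ln Q$ of them, provided $I(a,\mu)<\lambda$. A list of $bk\ln Q$ items then leaves about $Q^{1-\mu\ln(1/\theta)-b\theta}$ of her points uncovered. Taking $\theta=\mu/b$ gives the curve $a^*$. The full proof is in Appendix A. ☐

## 6 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the summary guarantee of FASTCOVER cannot be combined in polynomial time with lists of greedy length. For $|U|\le Q^\lambda$ we found the exact asymptotic trade-off, and the largest price is a factor $e/(e-1)$ in the summary size. Our matching algorithm is sequential. Whether the same curve can be reached in polylogarithmically many MapReduce rounds remains open.

## A Omitted Proofs

### A.1 The Algorithm

We use four facts. The first two are immediate for integer $\nu$ and extend to real $\nu$ by linearity.

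- **(F1)** $E_\nu'=E_{\nu-1}\le E_\nu$. Hence $E_\nu(x)$ is non-decreasing in $x$, and $P_\nu(x)$ is non-increasing in $x$.
- **(F2)** $P_\nu(x+y)=\mathbb E\,P_{\nu-Z}(x)$, where $Z$ is Poisson with mean $y$.
- **(F3)** $P_j(x)\ge1/e$ for every integer $j\ge0$ and $0\le x\le j+1$. This is Teicher's inequality [11].
- **(F4)** For an integer $j\ge0$ and $0<y\le x$, we have $P_j(x)\le e^{y-x}(x/y)^j$. Indeed, $E_j(x)\le(x/y)^jE_j(y)$.

Consider the run with the correct $\ell$, and let $O$ be an optimal personalized summary. Fix a user and an iteration, just after step (a). Write
$$k=k_u\le\ell,\quad \delta=1/\ell,\quad r=r_u,\quad r'=r-1/k,\quad t'=t-\delta.$$
Let $\rho=\rho_u(S_u)$ and $\rho_x=\rho_u(S_u\cup\{x\})$. Let $\mathrm{cost}(x)=\min\{\mathrm{skip}_u,\mathrm{take}_u(x)\}$.

Pad $O_u$ inside $O$ to exactly $k$ items. Submodularity of $\min\{f_u,Q\}$ gives $\sum_{x\in O_u}(\rho-\rho_x)\ge\rho$, that is,
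$$\sum_{x\in O_u}\rho_x\le(k-1)\rho.\tag{1}$$

**Lemma A.1.** *If $r-1\le t\le r$, then $\Psi(\rho,r,t)\le\Phi(\rho,r,t)$.*

*Proof.* We may assume that $\rho>0$ and that $\Phi$ is finite, with level $\nu$. By (F1), $\rho e^{-r}=P_\nu(r)\le P_\nu(t)$. Also $\rho e^{-t}\le e\cdot\rho e^{-r}$. Adding these and using $1+e<4$ proves the claim. ☐

**Lemma A.2.** *If $W_u=\Psi$, then $\frac1\ell\sum_{x\in O}\mathrm{cost}(x)\le\Psi(\rho,r,t)$.*

*Proof.* Bound the cost by $\mathrm{take}_u$ on $O_u$ and by $\mathrm{skip}_u$ elsewhere. By (1), the average is at most
$$\frac{\rho e^{-r}}4\cdot\frac{(k-1)e^{1/k}+\ell-k}{\ell}+\frac{\rho e^{-t}}4\cdot(1-\delta)e^{\delta}.$$
Both multipliers are at most $1$, because $(1-y)e^y\le1$. ☐

**Lemma A.3.** *If $W_u=\Phi$ and $\Phi(\rho,r,t)<1/4$, then $\frac1\ell\sum_{x\in O}\mathrm{cost}(x)\le\Phi(\rho,r,t)$.*

*Proof.* The case $\rho=0$ is trivial. Otherwise $1\le\rho<e^r$, and the level $\nu=\nu(\rho,r)$ is non-negative. Since $r$ is a positive multiple of $1/k$, we have $r'\ge0$. Step (a) ensures $t\ge r$, so $t'\ge r'$. Note that $\mathrm{skip}_u=P_\nu(t')$. We first show that
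$$\sum_{x\in O_u}\mathrm{cost}(x)\le(k-1)P_\nu(t')+P_{\nu-1}(t').\tag{2}$$

This is clear if some $x\in O_u$ has $\rho_x=0$. By (1), such an $x$ exists when $k=1$. It also exists when $k\ge2$ and $r'=0$, because then $\rho<e^{1/2}$ forces $\rho=1$. So assume that $k\ge2$ and $r'>0$.

Put $y=E_\nu(r')$ and $z=E_{\nu-1}(r')$. By (F1),
$$\rho-y=\int_{r'}^{r}E_{\nu-1}(s)\,ds\le z\,(e^{1/k}-1)\le\frac z{k-1}.$$
Let $d_x=\max\{y-\rho_x,0\}$. Using (1),
$$\sum_{x\in O_u}d_x\ge ky-(k-1)\rho=y-(k-1)(\rho-y)\ge y-z.\tag{3}$$

The function $h(s)=\Phi(s,r',t')$ is continuous and piecewise linear on $[0,y]$. Its successive slopes are $e^{-t'}(t'/r')^j$ for $j=0,1,\dots$. Since $t'\ge r'$, it is increasing and convex. Hence
$$g(d)=h(y)-h(\max\{y-d,0\})$$
is non-decreasing and concave on $d\ge0$, with $g(0)=0$. In particular, $g$ is subadditive.

We have $h(y)=P_\nu(t')=\mathrm{skip}_u$, and $\mathrm{take}_u(x)=h(\rho_x)$ whenever $\rho_x\le y$. Thus $\mathrm{cost}(x)\le P_\nu(t')-g(d_x)$. By (3),
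$$\sum_{x\in O_u}g(d_x)\ge g(y-z)=P_\nu(t')-P_{\nu-1}(t').$$
This proves (2). Items outside $O_u$ cost at most $P_\nu(t')$, so
$$\frac1\ell\sum_{x\in O}\mathrm{cost}(x)\le P_\nu(t')-\delta\big(P_\nu(t')-P_{\nu-1}(t')\big).\tag{4}$$

It remains to compare (4) with $P_\nu(t)$. Let $j=\lceil t\rceil-1$. Since $t$ is a positive multiple of $1/\ell$, we have $0\le j\le t'$. By (F3), $P_j(t)\ge1/e>P_\nu(t)$, so $\nu<j$.

The Poisson probabilities of mean $t'$ are non-decreasing up to index $j$. Therefore $s\mapsto P_s(t')$ is convex on $(-\infty,j]$. For every integer $i\ge0$, this gives
$$P_{\nu-i}(t')\ge P_\nu(t')-i\big(P_\nu(t')-P_{\nu-1}(t')\big).$$
Average over a Poisson variable $i$ of mean $\delta$. By (F2), $P_\nu(t)$ is at least the right side of (4). ☐

**Proof of Theorem 4.1.** Initially $\rho_u(\emptyset)\le Q\le E_N(\beta)\le E_N(r_u)$, so every level is at most $N$. Since $t\ge\alpha$, the total potential is at most $|U|P_N(\alpha)<1/4$.

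When a user switches to $\Psi$, we have $r_u-1\le t<r_u$. In the first iteration, this follows from $t\ge\alpha\ge\beta>r_u-1$. In later iterations, it holds because $t\ge r_u$ held one iteration earlier. By Lemma A.1, step (a) does not increase the total potential.

After step (e), the total potential equals the minimum in step (d). This is at most the average over $x\in O$. By Lemmas A.2 and A.3 and induction, the total stays below $1/4$.

A user with positive residual and $r_u=0$ has potential at least $1/4$, so this state never occurs. A user with residual zero takes nothing. Hence $r_u$ stays non-negative, and $|S_u|\le\lceil\beta k_u\rceil$.

After $\lceil\alpha\ell\rceil$ iterations we have $t=0$. A user with positive residual would then have $\Phi\ge1$ or $\Psi\ge1/4$. So every user is satisfied. Each iteration adds at most one item to $S$ and makes $O(n|U|)$ oracle calls. ☐

**Proof of Corollary 4.2.** For case 1, take $N=\lfloor\beta\rfloor$. By (F3), $E_N(\beta)\ge e^{\beta-1}=Q$. By (F4) and the inequality $\ln x\le x/e$,
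$$P_N(\alpha)\le e^{\beta-\alpha}(\alpha/\beta)^\beta\le e^{\beta-(1-1/e)\alpha}=\frac e{11|U|}<\frac1{4|U|}.$$

For case 2, take $N=\nu(Q,\beta)$. Then $P_N(\alpha)=Qe^{-\beta}=1/(5|U|)$.

Case 3 follows from case 2 if $b\ge1+\lambda$. Otherwise $a>a^*>b$, and we may decrease $b'$ so that $b<b'\le a$. Take $N=\lceil\mu\ln Q\rceil$. For large $Q$, Stirling's formula gives
$$E_N(\beta)\ge\beta^N/N!=Q^{\mu(1+\ln(b'/\mu))-o(1)}\ge Q.$$
By (F4) with $y=N$, we also have $P_N(\alpha)\le Q^{-I(a,\mu)+o(1)}=o(Q^{-\lambda})$.

In all three cases the initial total potential is below $1/4$ by a constant. It therefore suffices to evaluate the potentials to inverse-polynomial accuracy. A user with $W_u=\Phi$ never takes an item that raises her level, so levels above $N$ need not be computed. ☐

### A.2 The Lower Bound

A *label cover* instance consists of a bipartite graph with edge set $\mathcal E$, a left alphabet $\Sigma_L$, a right alphabet $\Sigma$, and a map $\pi_g:\Sigma_L\to\Sigma$ for each edge $g$. A labeling satisfies $g=(v,w)$ if $\pi_g$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges that a labeling satisfies.

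**Theorem (Dinur and Steurer [4]).** *For every constant $C$, given an instance whose graph and alphabets have size at most $s$, it is NP-hard to distinguish value $1$ from value at most $(\ln s)^{-C}$.*

We use $C=3$.

**Parameters.** Assume for now that $b<1+\lambda$. Choose $a_1$ with $\max\{a,b\}<a_1<a^*$, so that $I(a_1,\mu)<\lambda$. Choose $\mu_1<\mu$ close enough to $\mu$ to keep this inequality, and put $\theta=\mu_1/b\in(0,1)$. Then $\mu_1\ln(1/\theta)+b\theta=\mu_1(1+\ln(b/\mu_1))<1$. So for some $b_1>b$,
$$I(a_1,\mu_1)<\lambda\qquad\text{and}\qquad\mu_1\ln(1/\theta)+b_1\theta<1.\tag{5}$$
Since these inequalities are strict, we may perturb the constants to rational values, decreasing $\lambda$ if needed. Fix $a_0\in(a,a_1)$ and $b'\in(b,b_1)$. For an integer $k\ge2$, set
$$D=\lfloor a_1k\ln Q\rfloor,\qquad N=\lfloor\mu_1\ln Q\rfloor,\qquad R=\lfloor b_1k\ln Q\rfloor,$$
$$p_1=\Pr[\mathrm{Bin}(D,1/k)\le N],\qquad p_2=\theta^N\Big(1-\frac\theta{k-1}\Big)^R.$$

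The term of $p_1$ with exactly $N$ successes is at least $\frac{((D-N)/k)^N}{N!}e^{-D/(k-1)}$. As $Q\to\infty$, we obtain
$$\frac{\ln p_1}{\ln Q}\ge\mu_1+\mu_1\ln\frac{a_1-\mu_1/k}{\mu_1}-\frac{a_1k}{k-1}-o(1),$$
$$\frac{\ln p_2}{\ln Q}\ge\mu_1\ln\theta+b_1k\ln\Big(1-\frac\theta{k-1}\Big).$$
As $k\to\infty$, the main terms tend to $-I(a_1,\mu_1)$ and $\mu_1\ln\theta-b_1\theta$. By (5), we can fix $k$ and a rational $\gamma>0$ such that, for all large $Q$,
$$p_1\ge Q^{-\lambda+2\gamma},\qquad p_2\ge Q^{-1+\gamma}.\tag{6}$$
Finally, set $Q=\lceil s^{2k/\gamma}\rceil$. Thus $Q$ is polynomial in $s$, and $D,R=O(\ln s)$.

**The two-level partition system.** A *pattern* is a set of pairs $(c,i)\in\Sigma\times[k]$ with distinct first coordinates. A vector $z\in[k]^\Sigma$ *hits* the pair $(c,i)$ if $z_c=i$.

Draw $\lfloor Q^{\lambda-\gamma}\rfloor$ independent uniform vectors in $[k]^\Sigma$, called *centers*. For each center $z$, draw a multiset $\Omega_z$ of $Q$ independent *points* $\omega\in[k]^\Sigma$. The coordinates of a point are independent. Each $\omega_c$ equals $z_c$ with probability $1-\theta$, and is otherwise uniform on the other $k-1$ values.

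**Lemma A.4.** *With probability $1-o(1)$, both of the following hold.*

1. *For every pattern of at most $D$ pairs, some center hits at most $N$ of them.*
2. *For every center $z$ and every pattern of at most $R$ pairs of which $z$ hits at most $N$, some point of $\Omega_z$ hits none of them.*

*Proof.* For a fixed pattern, each center satisfies the first statement with probability at least $p_1$. By (6), all centers fail with probability at most $\exp(-Q^\gamma/2)$.

Now condition on the centers, and fix $z$ and a pattern as in the second statement. A point of $\Omega_z$ misses a pair hit by $z$ with probability $\theta$. It misses any other pair with probability $1-\theta/(k-1)$. These events are independent, because the pairs have distinct first coordinates. So the point misses the whole pattern with probability at least $p_2$. By (6), all $Q$ points fail with probability at most $\exp(-Q^\gamma)$.

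There are $\exp(O(\ln^2s))$ relevant patterns and polynomially many centers. A union bound completes the proof. ☐

**The instance.** A *slot* is a triple $(i,v,j)$, where $i\in[k]$, $v$ is a left vertex, and $j\in[\deg v]$. There are $\ell_0=k|\mathcal E|$ slots. Each slot contains one item for each left label.

A *test* $T$ consists of a right vertex $w$, edges $g_1,\dots,g_k$ of the form $g_i=(v_i,w)$, and indices $j_i\in[\deg v_i]$. Edges may repeat. The test *reads* the $k$ slots $(i,v_i,j_i)$. In this test, the item with label $p$ in the $i$-th slot has the *pair* $(\pi_{g_i}(p),i)$. There are at most $s^{2k}\le Q^\gamma$ tests.

There is one user for each test $T$ and center $z$, so $|U|\le Q^\lambda$. Her budget is $k$. An item covers her point $\omega\in\Omega_z$ if $T$ reads the item's slot and $\omega$ hits the item's pair. Her utility is the number of covered points, and her target is $Q$. The instance has size polynomial in $s$.

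**Lemma A.5.** *If the label cover instance has value $1$, there is a personalized summary of size $\ell_0$.*

*Proof.* From each slot $(i,v,j)$, take the item with the label of $v$ in a satisfying labeling. Consider a test whose right vertex has label $c$. It reads $k$ chosen items, with pairs $(c,1),\dots,(c,k)$. Every point hits one of these pairs, so these $k$ items satisfy every user of the test. ☐

**Lemma A.6.** *Suppose that the value is at most $(\ln s)^{-3}$, that $s$ is large, and that $|S|\le\lceil a\ell_0\ln Q\rceil$. Then some test reads at most $a_0k\ln Q$ items of $S$, and the set of their pairs is a pattern.*

*Proof.* Choose $w$ with probability proportional to its degree. Choose the edges $g_i$ at $w$ independently and uniformly, and then choose the indices $j_i$ in the same way. Each $g_i$ is uniform in $\mathcal E$. So the $i$-th slot is uniform among the $|\mathcal E|$ slots with first coordinate $i$.

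The expected number of items of $S$ that the test reads is therefore $|S|/|\mathcal E|\le ak\ln Q+1$. Call the test *light* if it reads at most $a_0k\ln Q$ of them. By Markov's inequality, it is light with probability at least $1-a/a_0-o(1)$.

Fix $i\ne i'$. Let $q$ be the probability that the test is light and reads items of $S$ with pairs $(c,i)$ and $(c,i')$ for some $c$. Define a random labeling as follows, using an arbitrary label whenever a slot has no item of $S$.

- A left vertex $v$ chooses a uniform index $j$. It takes the label of a uniform item of $S$ in slot $(i,v,j)$.
- A right vertex $w$ chooses a uniform edge $g'=(v',w)$ and a uniform index $j'$. It takes the image under $\pi_{g'}$ of the label of a uniform item of $S$ in slot $(i',v',j')$.

For a uniform edge $g=(v,w)$, the tuple $(g,j,g',j')$ has the same distribution as $(g_i,j_i,g_{i'},j_{i'})$. Each slot of a light test contains at most $D$ items of $S$. So the labeling satisfies an expected fraction of at least $q/D^2$ of the edges. Hence $q\le D^2/\ln^3s=O(1/\ln s)$.

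Summing over the fewer than $k^2$ choices of $(i,i')$ gives $o(1)$. Thus some light test has no such collision, and its pairs form a pattern. ☐

**Proof of Theorem 5.1.** First let $b<1+\lambda$. Build the instance and run the supposed algorithm within its polynomial time bound. Accept if it outputs a set $S$ and lists $S_u\subseteq S$ that satisfy all users, with $|S|\le\lceil a\ell_0\ln Q\rceil$ and $|S_u|\le R$.

Suppose that the value is $1$. Lemma A.5 gives $\ell\le\ell_0$, and $\lceil b'k\ln Q\rceil\le R$ for large $Q$. So we accept with probability at least $2/3$.

Suppose that the value is at most $(\ln s)^{-3}$ and that the conclusions of Lemma A.4 hold. Take any $S$ of the permitted size. Lemma A.6 gives a test $T$ in which the pairs of $S$ form a pattern $\sigma$ with $|\sigma|\le D$. Some center $z$ hits at most $N$ pairs of $\sigma$. Any list of at most $R$ items of $S$ yields a subpattern of $\sigma$ with at most $R$ pairs. Some point of $\Omega_z$ hits none of these, so the list does not satisfy user $(T,z)$.

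In the second case we therefore accept with probability $o(1)$. It follows that $\mathrm{NP}\subseteq\mathrm{BPP}$.

Now let $b\ge1+\lambda$, so that $a<1+\lambda$. Choose $b_0$ with $\max\{1,a\}<b_0<1+\lambda$. Use the construction for $(\lambda,b_0,a)$, with $a_0\in(a,b_0)$. Then the pattern $\sigma$ itself has at most $R$ pairs, so even the whole of $S$ fails to satisfy user $(T,z)$. We may drop the check on list sizes, and the conclusion holds for every $b'$. ☐

**Proof of Corollary 5.2.** For statement 1, apply Theorem 5.1 with $\lambda=e-2$, $b=1$ and $a=c(e-1)<e=a^*$. For statement 2, take $\lambda=1$ and $b=\max\{1,2c\}<2$. Then $a^*(1,b)>2$, and we apply the theorem with any $a\in(2,a^*)$. ☐
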